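# Density estimation on unknown manifolds at a fixed noise level: a Fisher information dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on a low-dimensional manifold can be learned by inflating the data with noise, fitting a Normalizing Flow, and deflating the result. This is exact for noise in the normal space, which is available only when the manifold is known. It has been suggested that a large embedding dimension $D$ lets ambient Gaussian noise play the same role. We determine which ambient noises do. Take noise with i.i.d. coordinates of fixed variance, added after one random rotation of the data. A stable deflation whose bias vanishes as $D\to\infty$ exists if and only if the noise has infinite Fisher information. Noise with finite Fisher information $I$ acts like Gaussian noise of variance $1/I$, so the Gaussian is the worst choice. For symmetric log-concave noise we find the least possible bias in every dimension, up to logarithms, and uniform dequantization is optimal in this class. With it, the usual log-likelihood of a single flow equals the log-density on the unknown manifold, up to a known constant, the training error, and a term $O(D^{-1/2}\log^3D)$.

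**Keywords:** Normalizing Flow, density estimation, unknown manifolds, dequantization, Fisher information

## 1 Introduction

Likelihood models such as Normalizing Flows (NFs) represent densities on $\mathbb R^D$, whereas data are often assumed to lie on a manifold of much smaller dimension $d$. The usual remedy is to add noise. For images, each pixel routinely receives independent uniform noise, a step called dequantization (Uria et al., 2013; Theis et al., 2016). One then wants to know what the fitted likelihood says about the density $p$ on the manifold.

Horvat and Pfister (2021) answer this for noise confined to the normal spaces. If almost every inflated point has a unique generator on the manifold, then $p$ can be read off exactly. To dispense with knowledge of the manifold, they observe that the tangential part of a Gaussian vector is small relative to its normal part: the mean squared ratio is $d/(D-d-2)$. They conclude that Gaussian noise can replace normal noise when $D\gg d$. The hope is that high dimension does the work that would otherwise require a vanishing noise level.

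We show that this hope is justified, although not for Gaussian noise. The variance per coordinate stays fixed throughout, so the noise vector is far longer than the reach of the manifold.

1. Noise with i.i.d. coordinates becomes as good as normal noise if and only if its Fisher information is infinite (theorem 9).
2. For symmetric log-concave noise with density $k$, the least bias of any stable deflation is $\min(1,\sqrt D/\int|\nabla k|)$, up to logarithms. This is of constant order for the Gaussian. It is of order $D^{-1/2}$ for uniform dequantization, the smallest order in the class (corollary 11).
3. This bias is attained by subtracting a constant from the log-likelihood that is already reported in practice. The error bound is non-asymptotic, polynomial in $d$, and valid for every topology (theorem 6).

The tangential part of uniform noise is just as large as that of Gaussian noise. The difference is that, in high dimension, it is almost determined by the normal part. For Gaussian noise the two parts are independent.

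**Notations:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$, $L^1$ or total variation norm. Derivatives of $k$ are distributional. The tangent and normal spaces are $T_x$ and $N_x$, and $dV$ is the volume measure of the manifold. Constants $c,C>0$ are absolute. Constants $c',C'>0$ may depend on $d$ and on the parameters $A,B,\sigma$ below, but never on $D$.

## 2 Background and problem statement

Fix $1\le d<D$ and $B\ge1+|\log\operatorname{vol}(\mathbb S^d)|$. Let $\mathcal P_D$ be the set of pairs $(\mathcal X,p)$ with the following properties. The set $\mathcal X\subset\mathbb R^D$ is a compact $d$-dimensional $C^2$ submanifold without boundary. Its reach is at least $1$, which fixes the unit of length. The function $p$ is a probability density with respect to $dV$, and
$$|\log p(x)|\le B,\qquad |\log p(x)-\log p(x')|\le B|x-x'|.$$
We measure an estimate $F$ of $\log p$ by
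$$\operatorname{err}(F)=\int_{\mathcal X}|F-\log p|\,p\,dV .$$

Let $q$ be the density of the inflated data and $\hat q$ that of the trained model. Maximum likelihood controls the *training error* $\varepsilon=D_{KL}(q\|\hat q)$, and we assume nothing else about $\hat q$. By $\log t\le t-1$ and Pinsker's inequality, we have the classical bound
$$\int q\,\Big|\log\frac q{\hat q}\Big|\le\varepsilon+\|q-\hat q\|_1\le\Phi(\varepsilon):=\varepsilon+\sqrt{2\varepsilon}. \tag{1}$$

**The benchmark of normal noise:** Suppose $\mathcal X$ is known and the noise $v\in N_x$ has a density $k(v)$ supported within the reach. Then $q(x+v)=p(x)k(v)/J(x,v)$ for a known Jacobian $J$. By (1), the function $F(x)=\mathbb E_v\log[\hat q(x+v)J(x,v)/k(v)]$ satisfies $\operatorname{err}(F)\le\Phi(\varepsilon)$. Normal noise therefore costs nothing beyond the training error.

**Ambient noise:** Now let $Z$ have a density $k$ on $\mathbb R^D$, mean zero and covariance $\sigma^2\mathrm{Id}$. Draw one Haar orthogonal matrix $O$, keep it for the whole dataset, and inflate $X\sim p$ to
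$$\tilde X=OX+Z,\qquad q(y)=\int_{\mathcal X}k(y-Ox)\,p(x)\,dV(x).$$
Here $O,X,Z$ are independent. Section 5.1 shows why the rotation is needed, and Section 5.3 describes what happens without it.

A *deflation rule* turns $(O,\hat q)$ into a function $F$ on $\mathbb R^D$ without using $\mathcal X$ or $p$. Fix $A\ge1$. The rule has *bias at most* $\beta$ if, for every $(\mathcal X,p)\in\mathcal P_D$, there is a $b(O)\ge0$ with $\mathbb E\,b(O)\le\beta$ such that
$$\operatorname{err}(F)\le b(O)+A\,\Phi(\varepsilon)\qquad\text{for all }O\text{ and all }\hat q. \tag{2}$$
The *gap* $\beta(k)$ is the infimum of the bias over all rules. The stability required in (2) matters: an exactly known $q$ could be deconvolved, but a trained model is never exact.

**Problem 1.** *With $d,B,\sigma$ fixed, for which noises does the gap vanish as $D\to\infty$, how fast, and by which rule?*

**Remark 2.** For Gaussian noise, the deflation of Horvat and Pfister returns
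$$(2\pi\sigma^2)^{(D-d)/2}q(Ox)=(2\pi\sigma^2)^{-d/2}\int_{\mathcal X}e^{-|x-x'|^2/2\sigma^2}p(x')\,dV(x').$$
The right-hand side does not involve $D$. Their comparison of tangential and normal lengths is correct, but it does not pass to densities.

## 3 Methods

We first identify the property of ambient noise that replaces a unique generator. We then give the deflation rule, and finally show that no rule does substantially better.

### 3.1 The inflation step

Two points at displacement $u$ are confused after inflation to the extent measured by the overlap
$$\operatorname{ov}(u)=\int\min\{k(z),k(z-u)\}\,dz .$$

**Definition 3.** Let $\ell>0$ and $s\ge1$. The noise has *resolution $\ell$ at depth $s$* if the following hold.

(i) The density $k$ has bounded variation, and $\|\partial_uk\|_1\le|u|/\ell$ for all $u$.

(ii) There is a subset $\Theta$ of the unit sphere, of normalized measure at least $1/2$, such that $\operatorname{ov}(r\theta)\le e^{-s}$ for all $r\ge8s\ell$ and all unit vectors $\theta$ within distance $1/4$ of $\Theta$.

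Thus displacements much shorter than $\ell$ are hidden, while longer ones are visible in most directions.

We call $k$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. The Fisher information of a density $\nu$ on $\mathbb R$ is $I(\nu)=\int\nu'^2/\nu$ if $\nu$ is absolutely continuous, and $\infty$ otherwise.

**Proposition 4.**

*(a) A symmetric log-concave $k$ has resolution $\ell=\sqrt D/\int|\nabla k|$ at every depth. Moreover, $\ell\ge\sigma/\sqrt{2D}$.*

*(b) Let $I=I(\nu)<\infty$ and $\ell=I^{-1/2}$. Then $k=\nu^{\otimes D}$ satisfies (i) for every $D$. For each $s$, it satisfies (ii) for all large $D$.*

For $\ell\le1$ put
$$S=B+d\log\frac{d(2+\sigma)}{\ell},\qquad \rho=48S\ell .$$
The next statement is an approximate form of the $Q$-normal reachability of Horvat and Pfister.

**Proposition 5.** *Suppose $k$ has resolution $\ell\le c$ at depth $6S$, and $D\ge CS$. Let $(\mathcal X,p)\in\mathcal P_D$, and let $X'$ be an independent draw from the conditional law of $X$ given $(O,\tilde X)$. Then $\mathbb P(|X-X'|>\rho)\le10\ell$.*

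### 3.2 The deflation step

We evaluate the model at noisy points, where it was trained:
$$\mathcal L_{\hat q}(x)=\mathbb E_Z\log\frac{\hat q(Ox+Z)}{k(Z)} .$$
This is the standard dequantized log-likelihood (Theis et al., 2016; Ho et al., 2019). Estimating it requires only forward evaluations of the flow.

For a $d$-dimensional subspace $T$, define
$$\kappa(T)=\mathbb E_Z\log\int_T\frac{k(Z-u)}{k(Z)}\,du .$$
This is the conditional entropy of the tangential part of the noise given its normal part. Let $\kappa_d$ be its average over a uniformly random $T$. This constant depends only on $k$ and $d$. Our rule is
$$F(x)=\mathcal L_{\hat q}(x)-\kappa_d . \tag{3}$$

**Theorem 6.** *Suppose $k$ has resolution $\ell\le1$ at depth $6S$, and $S^3(\ell+D^{-1/2})\le c$. For every $(\mathcal X,p)\in\mathcal P_D$ there is a $b(O)\ge0$ with*
$$\mathbb E\,b(O)\le CS^3\big(\ell+D^{-1/2}\big)$$
*such that, for every density $\hat q$ with finite training error $\varepsilon$,*
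$$\int_{\mathcal X}\big|\mathcal L_{\hat q}-\kappa_d-\log p\big|\,p\,dV\le b(O)+\varepsilon+\sqrt{2\varepsilon}.$$

The proof is in Appendix A.3. Proposition 5 confines the likelihood to a small patch of the manifold. The main step replaces this patch by its tangent plane, although $k$ may be discontinuous. The last step shows that $\kappa(T)$ is nearly the same for most planes.

**Remark 7.** Evaluating $q$ on the manifold itself would fail. For a fixed manifold, $\|O(x-x')\|_\infty\to0$ in probability as $D\to\infty$. With noise uniform on a cube of side $\Delta$, we therefore get $\Delta^Dq(Ox)\to1$ whatever $p$ is.

### 3.3 Ambient noise as normal noise and the choice of its law

The resolution also limits every other rule.

**Theorem 8.** *If $k$ satisfies (i), then $\beta(k)\ge c\min(\ell,1)/(A^2d^{3/2})$. This holds even for rules that are told the manifold.*

Together, the two theorems answer Problem 1 for every noise with i.i.d. coordinates.

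**Theorem 9.** *Let $\nu$ be any density on $\mathbb R$ with mean zero and variance $\sigma^2$. Then*
$$\lim_{D\to\infty}\beta(\nu^{\otimes D})=0\quad\Longleftrightarrow\quad I(\nu)=\infty .$$
*If $I(\nu)<\infty$ and $\lambda=\min(1,I(\nu)^{-1/2})$, then*
$$c'\lambda\le\inf_{D>d}\beta(\nu^{\otimes D})\le\limsup_{D\to\infty}\beta(\nu^{\otimes D})\le C'\lambda\log^3(2/\lambda).$$

For a general $\nu$ with infinite information, the rule applies (3) after a slight Gaussian smoothing of $\hat q$. For even log-concave $\nu$, corollary 11 shows that no smoothing is needed. When the information is finite, the limit can be identified.

**Proposition 10.** *Fix $(\mathcal X,p)\in\mathcal P_{D_0}$ and $x\in\mathcal X$, and regard $\mathbb R^{D_0}$ as a subspace of $\mathbb R^D$. Let $k=\nu^{\otimes D}$ with $I=I(\nu)<\infty$. As $D\to\infty$, $\mathcal L_q(x)$ converges in probability to its value under Gaussian noise of variance $1/I$. That value does not depend on $D$.*

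By the Cramér–Rao inequality, $1/I\le\sigma^2$, with equality only for the Gaussian. Among i.i.d. noises of a given variance, the Gaussian thus has the largest effective variance.

## 4 Related work

Normal inflation is due to Horvat and Pfister (2021), and Keegan and Ruthotto (2026) develop a related perturbation for generation under known constraints. Brehmer and Cranmer (2020) learn a chart together with a density. Loaiza-Ganem et al. (2024) survey these methods and report the argument for Gaussian noise when $D\gg d$.

Analyses of ambient noise mostly fix $D$ and let $\sigma\to0$. This limit underlies dimension estimation from likelihoods (Tempczyk et al., 2022; Leung et al., 2025) and the expansions of Li et al. (2025) and Brosse and Dalalyan (2026). Chakraborty and Dunson (2026) find a benefit of ambient dimension in a factor model, where the Gaussian noise on the latent variable has variance $1/D$. In our setting neither the manifold nor the noise level is rescaled.

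Several ideas come from asymptotic statistics. Shepp (1965) showed that finiteness of the Fisher information decides whether an i.i.d. sequence is equivalent to all its square-summable translates. Ibragimov and Has'minskii (1981) developed estimation with discontinuous densities, and our bound (5) is a version of their lower bound for integrated likelihoods. The quantity $-\mathcal L_q(x)$ is the redundancy of a Bayes mixture, which also defines reference priors (Bernardo, 1979). It was expanded by Clarke and Barron (1990) for regular families and by Ghosal and Samanta (1997) for certain non-regular ones. Theorem 6 gives an expansion of this kind that is non-asymptotic, uniform over manifolds, and has a constant independent of the point.

In signal processing, consistent reconstruction from uniform noise or quantized measurements is known to beat the usual rate (Rangan and Goyal, 2001; Powell and Whitehouse, 2016; Jacques, 2016). Proposition 5 is a manifold version of that effect. Those works recover a point in a known signal set. Recovering a density without knowing the set also requires the volume of the set of possible generators, which theorem 6 supplies.

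## 5 Results

We now work out the consequences for specific noises. By *uniform noise* we mean the uniform law on $[-\Delta/2,\Delta/2]^D$, where $\Delta=\sqrt{12}\,\sigma$.

### 5.1 Proof of concept: a line

For a line $T$ and uniform noise, the possible generators of an inflated point form an interval, and $\kappa(T)$ is its mean log-length. If $T$ is the diagonal, this length is
$$\sqrt D\,\big(\Delta-\max_iZ_i+\min_iZ_i\big).$$
It is distributed as $\Delta\sqrt D$ times a $\mathrm{Beta}(2,D-1)$ variable, so its mean is about $2\Delta/\sqrt D$. The generator is nearly unique, even though the tangential noise has variance $\sigma^2$.

If $T$ is a coordinate axis, the length is $\Delta$ in every dimension. The random rotation excludes such alignments. For Gaussian noise, $\kappa(T)=\frac12\log(2\pi e\sigma^2)$ for every line and every $D$.

### 5.2 Log-concave noise

**Corollary 11.** *Let $k$ be symmetric and log-concave, and put $\lambda=\min(1,\sqrt D/\int|\nabla k|)$. For every $D>d$,*
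$$c'\lambda\le\beta(k)\le C'\lambda\log^3(2/\lambda),$$
*and rule (3) attains the upper bound whenever $\lambda\le c'$. Every such noise has $\beta(k)\ge c'D^{-1/2}$. For uniform noise and large $D$, rule (3) has bias at most $C'D^{-1/2}\log^3D$, and*
$$\big|\kappa_d+\tfrac d2\log D\big|\le C' .$$

| Noise | Resolution $\ell$ | Gap |
|---|---|---|
| Gaussian | at least $\sigma$ | order $1$ |
| i.i.d. Laplace | $\sigma/\sqrt2$ | order $1$ |
| uniform on a ball | $\sigma\sqrt{1+2/D}$ | order $1$ |
| uniform on a cube | $\sigma\sqrt{3/D}$ | $D^{-1/2}$, up to logarithms |

For uniform noise, even $d$ need not be known. If the training error stays bounded, then $\mathcal L_{\hat q}(X)=-\frac d2\log D+O_{\mathbb P}(1)$. Rounding $-2\mathcal L_{\hat q}(X)/\log D$ therefore returns $d$ with probability tending to one.

Smoothness of $p$ affects only the rate. Replacing $p$ by $p'$ changes $\mathcal L_q$ by at most $\sup|\log p-\log p'|$. On a fixed manifold, the bias under uniform noise thus vanishes for every positive continuous density.

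### 5.3 Dequantization without rotation

In practice, uniform noise is added in the pixel basis. The likelihood still recovers a density if differences of data points involve many pixels, but it does so relative to another volume.

**Theorem 12.** *Take uniform noise and $O=\mathrm{Id}$, and fix $\alpha>0$. Consider the pairs in $\mathcal P_D$ with $\|x-x'\|_1\ge\alpha\sqrt D\,|x-x'|$ for all $x,x'\in\mathcal X$. Uniformly over these pairs and over $\hat q$, as $D\to\infty$,*
$$\int_{\mathcal X}\big|\mathcal L_{\hat q}(x)-\kappa(T_x)-\log p(x)\big|\,p(x)\,dV(x)\le o(1)+\Phi(\varepsilon).$$
*If $d=1$ and $\theta$ is the unit tangent at $x$, then $\kappa(T_x)=\log(\Delta/\|\theta\|_1)+1-\gamma+o(1)$, where $\gamma$ is Euler's constant.*

For a curve, the standard likelihood therefore measures the density with respect to $\ell_1$ arc length.

## 6 Discussion

We have characterized the i.i.d. noises for which a large embedding dimension makes knowledge of the normal spaces unnecessary. The criterion is infinite Fisher information. Gaussian noise fails it, and the uniform noise already in common use satisfies it.

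The bias is positive at each finite $D$, as theorem 8 shows it must be for noise of bounded variation. Our bounds match in $D$ only up to logarithms, and we do not claim that the power of $d$ in theorem 6 is optimal. The results also take the training error as given. A finer resolution produces a sharper target $q$, and we leave open how large a flow must be to fit it.

## Appendix A

We use two standard facts.

**(F1)** Let $\mathcal X$ have reach at least $1$, and let $x\in\mathcal X$. There is a map $f:\{u\in T_x:|u|\le c\}\to N_x$ with $|f(u)|\le C|u|^2$ and $\|Df(u)\|\le C|u|$. The points $x+u+f(u)$ lie in $\mathcal X$ and include every point of $\mathcal X$ within distance $c$ of $x$ (Federer, 1959; Niyogi et al., 2008). In particular, $\mathcal X\cap B(x,r)$ has volume at least $(r/d)^d$ for $r\le c$, after decreasing $c$.

**(F2)** Let $E$ have measure at least $1/4$ in the unit sphere of $\mathbb R^D$, or in the Grassmannian of $d$-planes. A uniformly random element is farther than $t$ from $E$ with probability at most $Ce^{-cDt^2}$ (Milman and Schechtman, 1986). The distance between two planes is the Euclidean norm of their vector of principal angles.

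### A.1 Proof of proposition 4

(a) An integrable log-concave function has bounded variation. Write $\nabla k=n\,\mu$, where $|n|=1$ and $\mu$ is a positive measure of mass $\sqrt D/\ell$. Then
$$\|u\|_k:=\|\partial_uk\|_1=\int|\langle u,n\rangle|\,d\mu$$
is a norm. By symmetry, $\int nn^\top d\mu$ is a multiple of the identity. Cauchy–Schwarz gives $\|u\|_k\le|u|/\ell$, which is (i).

For a uniform unit vector $\theta$,
$$\mathbb E\|\theta\|_k=\frac{\sqrt D}{\ell}\,\mathbb E|\theta_1|\ge\frac{\sqrt{2/\pi}}{\ell}.$$
Hence $\Theta=\{\theta:\|\theta\|_k\ge1/(2\ell)\}$ has measure at least $2\sqrt{2/\pi}-1>1/2$. Within distance $1/4$ of $\Theta$ we have $\|\theta\|_k\ge1/(4\ell)$.

The function $\min\{k(z),k(z-u)\}$ is log-concave in $(z,u)$, so $\operatorname{ov}$ is log-concave by Prékopa's theorem. As $t\downarrow0$,
$$\operatorname{ov}(tu)=1-\tfrac12\|k(\cdot-tu)-k\|_1=1-\tfrac t2\|u\|_k+o(t).$$
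A concave function lies below its tangent, and therefore
$$\operatorname{ov}(u)\le e^{-\|u\|_k/2}. \tag{4}$$
This covariogram argument is familiar from convex geometry (Gardner and Zhang, 1998). It gives $\operatorname{ov}(r\theta)\le e^{-r/(8\ell)}$ near $\Theta$, which proves (ii).

On each line parallel to $e_i$, the function $k$ is even and unimodal. Hence $\|\partial_ik\|_1=2g(0)$, where $g$ is the density of $Z_i$. This density is even and log-concave, so $g(0)\le1/(\sqrt2\,\sigma)$ (Hensley, 1980). Thus $\int|\nabla k|\le\sqrt2D/\sigma$.

(b) The variables $(\nu'/\nu)(Z_i)$ are independent, with mean zero and variance $I$. Thus
$$\|\partial_uk\|_1=\mathbb E\Big|\sum_iu_i(\nu'/\nu)(Z_i)\Big|\le\sqrt I\,|u|.$$

Let $a(t)=\int\sqrt{\nu(z)\nu(z-t)}\,dz$. Then $a(t)=1-It^2/8+o(t^2)$. Also, $a$ is continuous, is less than $1$ for $t\ne0$, and vanishes at infinity. So for some $t_0>0$ and all $t$,
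$$a(t)\le\exp\big(-I\min(|t|,t_0)^2/9\big).$$
The set $\Theta=\{\|\theta\|_\infty\le D^{-1/4}\}$ has measure at least $1/2$ for large $D$. Let $\theta$ be a unit vector within $1/4$ of some $\theta'\in\Theta$. If $|\theta_i|>2D^{-1/4}$, then $|\theta_i|\le2|\theta_i-\theta_i'|$. The remaining coordinates therefore have squares summing to at least $3/4$. Once $16s\ell D^{-1/4}\le t_0$, every $r\ge8s\ell$ satisfies
$$\operatorname{ov}(r\theta)\le\prod_ia(r\theta_i)\le e^{-I(8s\ell)^2/12}\le e^{-s}.\qquad\blacksquare$$

### A.2 Proof of proposition 5

Put $L(u)=k(Z-u)/k(Z)$ and $G_T(z)=\int_Tk(z-u)\,du$. The function $G_T$ is constant along $T$, and on $T^\perp$ it is the density of the projection of $Z$. Let $P_T$ be the projection onto $T$. Define
$$\Lambda=\frac{q(\tilde X)}{k(Z)}=\int_{\mathcal X}L\big(O(x'-X)\big)\,p(x')\,dV(x'),\qquad \Lambda_T=\frac{G_T(Z)}{k(Z)}=\int_TL(u)\,du .$$
For $\ell\le c$ we have $\max(1,d,B)\le S$, $e^{-S}\le\ell$, and $(4\sqrt d\,\sigma/\ell)^d\le e^{2S}$.

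By (i), $\mathbb E|L(u)-1|\le|u|/\ell$. Markov's inequality then gives, for any locally finite measure $\mu$,
$$\mathbb P\Big(\int L\,d\mu<\tfrac12\mu(B(0,r))\Big)\le\frac{2r}\ell. \tag{5}$$

**Lemma 13.** *Assume (i) and $\ell\le c$. Let $W$ be $\Lambda_T$ for any $d$-plane $T$, or $\Lambda$ conditioned on $(O,X)$. Then, for $t\ge0$,*
$$\mathbb P(|\log W|>3S+t)\le4\ell\,e^{-t/(2d)} .$$

*Proof.* Apply (5) with $r=\ell^2e^{-t/d}$. In both cases, using (F1) for $\Lambda$,
$$\tfrac12\mu(B(0,r))\ge\tfrac12e^{-B}(r/d)^d\ge e^{-3S-t}.$$
So the lower tail is at most $2\ell e^{-t/d}$.

The upper tail of $\Lambda$ follows from $\mathbb E_Z\Lambda\le1$. For $\Lambda_T$, put $R=\sqrt d\,\sigma e^{t/(2d)}/\ell$. Chebyshev's inequality gives $\mathbb P(|P_TZ|>R)\le\ell^2e^{-t/d}$. Moreover,
$$\mathbb P\big(\Lambda_T>e^{3S+t},\,|P_TZ|\le R\big)\le e^{-3S-t}\int_{|P_Tz|\le R}G_T(z)\,dz\le e^{-3S-t}(2R)^d\le\ell e^{-t/2}.\qquad\blacksquare$$

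Call a plane *good* if all its unit vectors are within $1/4$ of $\Theta$, and *very good* if they are within $1/8$. The unit sphere of a $d$-plane has a $1/16$-net of at most $33^d$ points. By (F2) and $D\ge CS$, a uniformly random plane satisfies
$$\mathbb P(T\text{ is not very good})\le33^dCe^{-cD}\le e^{-6S}. \tag{6}$$
Together with (ii), this gives $\mathbb E\operatorname{ov}(Ou)\le2e^{-6S}$ whenever $|u|\ge\rho$.

Given $O$, the triple $(X,X',\tilde X)$ has density
$$p(x)\,p(x')\,\frac{k(y-Ox)\,k(y-Ox')}{q(y)},$$
which is symmetric in $x$ and $x'$. Hence $\Lambda'=q(\tilde X)/k(\tilde X-OX')$ has the same law as $\Lambda$. By lemma 13, both are at least $e^{-3S}$ outside an event of probability $8\ell$. Where both are, the fraction above is at most $e^{3S}\min\{k(y-Ox),k(y-Ox')\}$. Integrating over $y$, $O$, $x$ and $x'$ yields
$$\mathbb P(|X-X'|>\rho)\le8\ell+2e^{3S}e^{-6S}\le10\ell.\qquad\blacksquare$$

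### A.3 Proof of theorem 6

The hypothesis implies $\ell\le c$, $\rho\le c$ and $D\ge CS$, so Appendix A.2 applies. We need the analogue of proposition 5 for a plane, and a bound on the effect of bending a plane.

**Lemma 14.** *If $\operatorname{ov}(u)\le e^{-6S}$ for all $u\in T$ with $|u|\ge\rho$, in particular if $T$ is good, then*
$$\mathbb E\Big[\Lambda_T^{-1}\int_{u\in T,\,|u|>\rho}L(u)\,du\Big]\le11\ell .$$

*Proof.* Given $Z$, draw $U\in T$ with density $L(u)/\Lambda_T$. The left-hand side equals $\mathbb P(|U|>\rho)$. The pair $(Z,U)$ has density $k(z)k(z-u)/G_T(z)$, so $Z-U$ has density $k$.

Let $R=\sqrt d\,\sigma/\ell$. By lemma 13 and Chebyshev's inequality, outside an event of probability $10\ell$ both $Z$ and $Z-U$ satisfy $G_T/k\ge e^{-3S}$ and $|P_T\,\cdot\,|\le R$. There $|U|\le2R$, and the joint density is at most $e^{3S}\min\{k(z),k(z-u)\}$. Hence
$$\mathbb P(|U|>\rho)\le10\ell+e^{3S}(4R)^de^{-6S}\le11\ell.\qquad\blacksquare$$

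**Lemma 15.** *For any plane $T$, unit vector $\theta$, and measurable $h:T\to[-\eta,\eta]$,*
$$\mathbb E\Big[\Lambda_T^{-1}\int_T\big|L(u+h(u)\theta)-L(u)\big|\,du\Big]\le\frac{2\eta}\ell .$$

*Proof.* Read $k/G_T$ as $0$ where $G_T\in\{0,\infty\}$. The left-hand side is
$$\int_T\!\int\frac{k(z)}{G_T(z)}\big|k(z-u-h(u)\theta)-k(z-u)\big|\,dz\,du .$$
Substitute $z\mapsto z+u$, which exchanges the true generator with the competing one. Since $G_T(z+u)=G_T(z)$, we obtain
$$\int\!\int_T\frac{k(z+u)}{G_T(z)}\big|k(z-h(u)\theta)-k(z)\big|\,du\,dz .$$
This integral is unchanged if $k$ is modified on a null set. We may thus take $k$ right-continuous and of bounded variation on almost every line parallel to $\theta$.

The absolute difference is then at most the variation $\operatorname{var}(z)$ of $k$ on the segment $z+[-\eta,\eta]\theta$, which does not depend on $u$. The remaining factor integrates over $u$ to at most $1$. Finally, by Fubini's theorem and (i),
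$$\int\operatorname{var}(z)\,dz=2\eta\|\partial_\theta k\|_1\le2\eta/\ell.\qquad\blacksquare$$

To pass from ratios to logarithms, suppose $Y\ge0$ satisfies $\mathbb P(Y>7S+t)\le8\ell e^{-t/(4d)}$ for all $t\ge0$. Since $\min(y,s)\le(1+s)(1-e^{-y})$, we have
$$\mathbb EY\le8S\,\mathbb E(1-e^{-Y})+32d\ell. \tag{7}$$
The tail condition holds whenever $Y\le|\log W_1|+|\log W_2|+B$, with $W_1,W_2$ as in lemma 13.

**Step 1: flattening the manifold.** Condition on $X=x$. Let $T=OT_x$, and take $f$ from (F1). The part of $\Lambda$ that comes from the graph over $\{|u|\le\rho\}$ is
$$\Lambda^{\rm near}=p(x)\int_{u\in T_x,\,|u|\le\rho}L\big(Ou+Of(u)\big)\,w(u)\,du,$$
where
$$w(u)=\frac{p(x+u+f(u))}{p(x)}\sqrt{\det(\mathrm{Id}+Df^\top Df)} .$$
Here $|\log w|\le2B\rho+Cd\rho^2\le CS^2\ell$. Thus $w\le2$ and $|w-1|\le CS^2\ell$. Put
$$R_1=\frac{\Lambda^{\rm near}}{p(x)\Lambda_T},\qquad R_2=\frac{\Lambda^{\rm near}}{\Lambda}\le1 .$$
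The graph contains $\mathcal X\cap B(x,\rho)$. After averaging over $X$, proposition 5 therefore gives $\mathbb E(1-R_2)\le10\ell$. Next,
$$|R_1-1|\le\frac2{\Lambda_T}\int_{|u|\le\rho}\big|L(Ou+Of(u))-L(Ou)\big|\,du+CS^2\ell+\frac1{\Lambda_T}\int_{|u|>\rho}L(Ou)\,du. \tag{8}$$
The last term is at most $1$, so by lemma 14 and (6) its mean is at most $12\ell$.

For the first term, condition also on the restriction of $O$ to $T_x$. For each fixed $u$, the vector $Of(u)$ is then distributed as $|f(u)|\theta$, with $\theta$ uniform on the unit sphere of $T^\perp$ and independent of $Z$. By Tonelli's theorem, we may replace $Of(u)$ by $|f(u)|\theta$, using the same $\theta$ for all $u$. Lemma 15 with $\eta=C\rho^2$ bounds the mean of this term by $C\rho^2/\ell\le CS^2\ell$. Hence $\mathbb E|R_1-1|\le CS^2\ell$.

Let $Y=|\log(\Lambda/(p(X)\Lambda_T))|$. If $\Lambda^{\rm near}>0$, then $Y=|\log(R_1/R_2)|$. In all cases,
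$$1-e^{-Y}\le\min(1,|R_1-1|)+(1-R_2). \tag{9}$$
By (7),
$$\mathbb E\big|\log\Lambda-\log p(X)-\log\Lambda_{OT_X}\big|\le CS^3\ell. \tag{10}$$

**Step 2: removing the tangent plane.** Let $T$ be good. Let $T'$ arise from $T$ by turning one unit vector $e\in T$ through an angle $\vartheta\le1/8$ towards a unit vector $\theta\perp T$, keeping $T\cap e^\perp$ fixed. Then $T'$ is the graph over $T$ of $u\mapsto\tan\vartheta\,\langle u,e\rangle\theta$. Its area element is at least $1$, so
$$\Lambda_{T'}\ge\int_{u\in T,\,|u|\le\rho}L\big(u+\tan\vartheta\,\langle u,e\rangle\theta\big)\,du .$$
Lemmas 14 and 15 give
$$\mathbb E(1-\Lambda_{T'}/\Lambda_T)_+\le2\rho\tan\vartheta/\ell+11\ell.$$
Applying (7) to the positive part of $\log(\Lambda_T/\Lambda_{T'})$ yields
$$\kappa(T)-\kappa(T')\le C(S^2\vartheta+S\ell).$$
If $T'$ is also good, the same bound holds with the planes exchanged.

Now let $T$ be very good, and let $T'$ be any plane at distance $t\le1/8$ from it. Pass from $T$ to $T'$ by turning the $d$ principal vectors one at a time. No unit vector moves by more than $1/8$, so every intermediate plane is good. The angles sum to at most $\sqrt d\,t$. Therefore
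$$|\kappa(T)-\kappa(T')|\le CS^2(\sqrt d\,t+\ell). \tag{11}$$

Let $m$ be a median of $\kappa$. By (6), the very good planes with $\kappa\le m$ have measure at least $1/4$, and so do those with $\kappa\ge m$. By (F2), the distance of a random plane from either set has mean at most $C/\sqrt D$. It is at least $1/8$ with probability at most $C/\sqrt D$. Lemma 13 gives $|\kappa|\le4S$ everywhere. Combining these facts with (11), we get
$$\mathbb E|\kappa(T)-\kappa_d|\le2\,\mathbb E|\kappa(T)-m|\le CS^3(\ell+D^{-1/2}). \tag{12}$$

**Step 3: the training error.** Set $b(O)=\int|\mathcal L_q-\kappa_d-\log p|\,p\,dV$. We have $\mathcal L_q(X)=\mathbb E_Z\log\Lambda$ and $\kappa(T)=\mathbb E_Z\log\Lambda_T$, and the plane $OT_X$ is uniformly distributed. So (10) and (12) give the claimed bound on $\mathbb E\,b(O)$. Finally, for every $O$ and $\hat q$, inequality (1) gives
$$\int|\mathcal L_{\hat q}-\mathcal L_q|\,p\,dV\le\int q\,\Big|\log\frac{\hat q}q\Big|\le\Phi(\varepsilon).\qquad\blacksquare$$

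### A.4 Proof of theorem 8

We may assume $\ell\le1$. Let $\mathcal X=\mathbb S^d$, let $\xi$ be uniform on it, and put $m=\lceil1024A^2d/\ell\rceil$. Write $(x_1,x_2)=r(\cos\varphi,\sin\varphi)$, and define
$$g(x)=r\sin(m\varphi),\qquad p_\pm=\frac{1\pm g/(2m)}{\operatorname{vol}(\mathbb S^d)} .$$
The function $g$ has mean zero, is bounded by $1$, and is $m$-Lipschitz. So both densities belong to the class. Also $\mathbb E|g(\xi)|=\mathbb E|\xi_1|\ge1/(2\sqrt d)$. For any function $F$, the errors under $p_+$ and $p_-$ therefore satisfy
$$\operatorname{err}_+(F)+\operatorname{err}_-(F)\ge\frac12\,\mathbb E\Big|\log\frac{p_+}{p_-}(\xi)\Big|\ge\frac1{4m\sqrt d}.$$

Fix $O$. Let $q_\pm$ be the two inflated densities, and give the rule the input $\hat q=(q_++q_-)/2$. Then $|q_\pm-\hat q|\le\hat q/(2m)$. The rotation $R$ through $\pi/m$ in the $(x_1,x_2)$-plane satisfies $g\circ R=-g$ and $|Rx-x|\le\pi/m$ on the sphere. Hence
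$$q_+-\hat q=\frac1{4m}\,\mathbb E\big[g(\xi)\big(k(\cdot-O\xi)-k(\cdot-OR\xi)\big)\big],$$
and (i) gives $\|q_\pm-\hat q\|_1\le\pi/(4m^2\ell)$. Both training errors thus obey
$$\varepsilon_\pm\le\int\frac{(q_\pm-\hat q)^2}{\hat q}\le\frac1{2m^3\ell},\qquad A\,\Phi(\varepsilon_\pm)\le\frac{2A}{m\sqrt{m\ell}}\le\frac1{16m\sqrt d}.$$
Inequality (2) now forces $b_+(O)+b_-(O)\ge1/(8m\sqrt d)$ for every $O$. So $\beta(k)\ge1/(16m\sqrt d)$. $\blacksquare$

### A.5 Proof of theorem 9

Suppose $I=I(\nu)<\infty$ and put $\ell=I^{-1/2}$. The lower bound follows from proposition 4(b) and theorem 8. If $\ell\le c'$, then theorem 6 applies for all large $D$ and gives
$$\limsup_D\beta(\nu^{\otimes D})\le CS^3\ell\le C'\ell\log^3(2/\ell).$$
If $\ell>c'$, the rule $F=0$ has bias at most $B$, which is enough.

Suppose $I(\nu)=\infty$. For $0<\eta\le1$, let $\nu_\eta=\nu*\mathcal N(0,\eta^2)$. Its variance is at most $\sigma^2+1$, and $I(\nu_\eta)\le\eta^{-2}$. Fisher information is weakly lower semicontinuous (Huber, 1981, Section 4.4), so $I(\nu_\eta)\to\infty$ as $\eta\to0$.

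Convolving $q$ with $\mathcal N(0,\eta^2\mathrm{Id})$ gives the inflated density for $\nu_\eta$. Convolving $\hat q$ in the same way does not increase the training error, by the data processing inequality. Every rule for $\nu_\eta$ thus gives a rule for $\nu$ with no larger bias, and $\beta(\nu^{\otimes D})\le\beta(\nu_\eta^{\otimes D})$. Let $D\to\infty$ and then $\eta\to0$. $\blacksquare$

### A.6 Proof of proposition 10

The supremum of $\|Ou\|_\infty$ over unit vectors $u\in\mathbb R^{D_0}$ tends to zero in probability. It suffices to treat deterministic sequences of matrices along which it tends to zero.

For such a sequence, finite Fisher information implies local asymptotic normality (Ibragimov and Has'minskii, 1981, Chapter II). That is, the finite-dimensional distributions of $u\mapsto L(Ou)$ converge to those of
$$L_\infty(u)=\exp\big(\sqrt I\,\langle\zeta,u\rangle-I|u|^2/2\big),\qquad\zeta\sim\mathcal N(0,\mathrm{Id}_{D_0}).$$
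This is exactly the likelihood ratio of Gaussian noise of variance $1/I$, in any dimension.

Both processes are $\sqrt I$-Lipschitz as maps from $\mathbb R^{D_0}$ to $L^1(\mathbb P)$. Their integrals over the compact manifold are therefore approximated in $L^1(\mathbb P)$ by Riemann sums, uniformly in $D$. So $\Lambda$, given $X=x$, converges in law to the corresponding integral of $L_\infty$. By (5), (F1) and $\mathbb E\Lambda\le1$, the variables $\log\Lambda$ are uniformly integrable, and their means converge. $\blacksquare$

### A.7 Proof of corollary 11

By proposition 4(a), $D^{-1/2}\le\sqrt2\,\ell/\sigma$. The bounds on $\beta(k)$ follow from theorems 6 and 8, using $F=0$ when $\ell>c'$.

For uniform noise, $\int|\nabla k|=2D/\Delta$, so $\ell=\sigma\sqrt{3/D}$. By (5), every plane and every $\zeta>0$ satisfy
$$\mathbb P\big(\Lambda_T<\tfrac12(\zeta\ell/d)^d\big)\le2\zeta. \tag{13}$$
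Hence $\kappa(T)\ge d\log\ell-C'$. For this noise $\mathbb EL(u)=\operatorname{ov}(u)$. If $T$ is good, Jensen's inequality and (4) give
$$\kappa(T)\le\log\int_Te^{-|u|/(8\ell)}du\le d\log\ell+C'.$$
The other planes have measure at most $e^{-6S}$ and satisfy $|\kappa(T)|\le4S$. Thus $|\kappa_d-d\log\ell|\le C'$. $\blacksquare$

### A.8 Proof of theorem 12

Constants may now depend on $\alpha$. Here $\ell=\Delta/(2\sqrt D)$ and $\|u\|_k=2\|u\|_1/\Delta$. By (4), $\operatorname{ov}(u)\le e^{-\alpha|u|/(2\ell)}$ for all secant vectors of $\mathcal X$. The same holds for tangent vectors, whose directions are limits of secant directions. Redefine $\rho=12S\ell/\alpha$. The proof of proposition 5 then applies with $O=\mathrm{Id}$, and lemma 14 applies to every $T_x$.

The only other use of the rotation in Step 1 was for the first term of (8). By (i), the integral in that term has mean at most $C(2\rho)^d\rho^2/\ell$. Combining this with (13) gives, for $0<\zeta\le1$,
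$$\mathbb E\min(1,|R_1-1|)\le2\zeta+C'\zeta^{-d}S^{d+2}\ell .$$
Choose $\zeta=\ell^{1/(d+1)}$. By (9) and (7), the left-hand side of (10) is at most $C'S^{d+3}\ell^{1/(d+1)}$, which tends to zero. Step 3, with $\kappa(T_x)$ in place of $\kappa_d$, gives the first claim.

For $d=1$, we have $\Lambda_T=a_++a_-$, where $a_\pm$ are the distances from $Z$ to the boundary of the cube in the directions $\pm\theta$. They satisfy
$$\mathbb P(a_+>s,\,a_->t)=\prod_i\big(1-(s+t)|\theta_i|/\Delta\big)_+ .$$
Since $\|\theta\|_\infty/\|\theta\|_1\le1/(\alpha\sqrt D)$, the variables $a_\pm\|\theta\|_1/\Delta$ converge to independent standard exponentials. The logarithm of their sum is uniformly integrable, by (13) and because the sum has mean at most $2$. The logarithm of a sum of two independent standard exponentials has mean $1-\gamma$. $\blacksquare$
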